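# A Short Proof of Convergence of an Inertial Algorithm for Bounded *m*-Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given of the strong convergence of the inertial algorithm of Chidume, Adamu and Nnakwe to a zero of an *m*-accretive operator in a uniformly smooth real Banach space. Under their assumptions on the control sequences, convergence holds whenever a zero exists and the iterates and the selected values of the operator are bounded. This boundedness is proved when the operator is bounded on the ball used in the original proof and the two constants in the assumptions are suitably chosen. One elementary inequality gives the boundedness, the convergence and, together with a minimal-set argument, Reich's theorem on resolvents. No duality map is used. The published statement omits these provisos, and two examples show that it is false without them.

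**Keywords:** accretive operators; inertial algorithm; modulus of smoothness; strong convergence

**MSC:** 47H06; 47J25; 47J05; 46B20

## 1. Introduction

An iterative method is called inertial if each step begins by extrapolating from the last two iterates, an idea due to Polyak [1]. We consider such a method for the inclusion

$$0\in Az, \tag{1}$$

where $A:E\to 2^E$ is an accretive operator on a real Banach space $E$, in the sense of Browder [2] and Kato [3]. The solutions of (1) are the stationary states of $u'+Au\ni0$.

In Hilbert spaces, Bruck [4] solved (1) by taking explicit steps for the operators $A+\theta_nI$, where $\theta_n\to0$, and comparing the iterates with the zeros of these operators. The method was studied in Banach spaces by Reich [5], Chidume [6] and Chidume et al. [7]. Findling and Kohlenbach [8] gave a quantitative analysis of Chidume's version. In uniformly smooth spaces, the comparison rests on the following result.

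**Theorem 1** (Reich, [9])**.** *If $E$ is uniformly smooth and $A$ is m-accretive and has a zero, then for each $x\in E$ the points $(I+tA)^{-1}x$ converge strongly to a zero of $A$ as $t\to\infty$.*

Chidume, Adamu and Nnakwe [10] added an inertial term. Starting from $z_0,z_1\in E$, their algorithm is

$$\begin{cases}w_n=z_n+\beta_n(z_n-z_{n-1}),\\ z_{n+1}=w_n-\lambda_n(\mu_n+\theta_nw_n),\quad \mu_n\in Aw_n,\quad n\ge1.\end{cases} \tag{2}$$

Their main theorem ([10], Theorem 4) asserts that, for $E$ and $A$ as in Theorem 1, $\{z_n\}$ converges strongly to a zero of $A$ under assumptions (i)–(v) of Section 3 below. These assumptions involve two constants, $M$ and $\gamma_0$.

**Remark 1.** *The assertion is false as printed, and needs two provisos.*

1. *The constants cannot be arbitrary (Example 1). The proof in [10] in fact defines them through a supremum of values of $A$ over a ball $B$.*
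2. *That supremum is finite only if $A$ is bounded on $B$. The authors refer to [7] for its finiteness, but it can be infinite, and then it may happen that no constants work (Example 2).*

The proof in [10] uses the Xu–Roach inequality [11], the subdifferential inequality for the duality map, Xu's lemma on recursive inequalities [12] and Theorem 1. The most economical proof of Theorem 1 known to us is that of Morales [13], presented in [14] and adapted to resolvents in [15]. It finds a zero in an asymptotic center by a fixed point theorem, extracts a convergent subsequence using uniform continuity of the duality map, and then shows that all subsequential limits agree. This suggests the following question.

**Question 1.** Can the convergence of (2) be proved directly from the definitions of accretivity and uniform smoothness?

Our purpose is to give such a proof, with the two provisos made explicit. We keep the class of spaces, assumptions (i)–(v) and the ball $B$ of [10], and give explicit constants of our own. We also prove convergence for arbitrary constants and arbitrary $A$ whenever $\{z_n\}$ and $\{\mu_n\}$ are bounded. For everywhere defined operators, this covers every case in which the printed conclusion is true (Remark 2).

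The comparison with resolvents is Bruck's idea, and the use of asymptotic centers is that of Reich and Morales. The simplification comes from estimating a *backward* step by accretivity and reflecting it into a forward step by smoothness (Lemma 2). This single estimate replaces both duality-map inequalities and the last two stages of Morales's argument. None of the lemmas of [10] is assumed in the convergence proof, and the required case of Theorem 1 is proved in full.

## 2. Preliminaries

Throughout, $E$ is a uniformly smooth real Banach space and $A:E\to2^E$ is *m*-accretive. The latter means that

$$\|x-y\|\le\|x-y+t(\mu-\nu)\|\qquad(t>0,\ \mu\in Ax,\ \nu\in Ay),$$

and that $J_t:=(I+tA)^{-1}$ is defined on all of $E$ for each $t>0$. Since $(z-J_tz)/t\in AJ_tz$, accretivity gives

$$\|J_tz-x\|\le\|z-x-t\mu\|\qquad(z\in E,\ \mu\in Ax). \tag{3}$$

The modulus of smoothness of $E$ is

$$\rho(t):=\sup\left\{\tfrac12\big(\|x+h\|+\|x-h\|\big)-1:\ \|x\|\le1,\ \|h\|\le t\right\},$$

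and uniform smoothness means that $\rho(t)=o(t)$ as $t\to0$. By scaling,

$$\|x+h\|+\|x-h\|\le2s+2s\rho(\|h\|/s)\qquad(s>0,\ \|x\|\le s). \tag{4}$$

As $\rho$ is convex and $\rho(0)=0$, the ratio $\rho(t)/t$ is nondecreasing. Hence $s\rho(c/s)$ is nonincreasing in $s$.

We use two textbook facts ([16], Section 1.e): $E$ is reflexive, and

$$\rho(t)\ge\sqrt{1+t^2}-1. \tag{5}$$

As usual, $\dim E\ge2$ here. On the real line, $\rho$ should be read as the right side of (5), and everything below remains valid.

**Lemma 1** (cf. Lindenstrauss, [17])**.** *If $0<t\le\frac12$, then $\rho(4t/3)\le4\rho(t)$.*

**Proof.** Let $\|x\|=1$ and $\|h\|\le2t/3$, and put $\Delta(v):=\|v+h\|+\|v-h\|-2\|v\|$. The points $v=x,\ x\pm h$ have norm at least $2/3$, so (4) with $s=\|v\|$ gives $\Delta(v)\le\frac43\rho(t)$. Hence

$$\|x+2h\|+\|x-2h\|-2=\Delta(x-h)+2\Delta(x)+\Delta(x+h)\le8\rho(t).$$

By convexity, unit vectors $x$ suffice in the definition of $\rho$. □

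The next lemma is the estimate on which the paper rests.

**Lemma 2.** *Let $\mu\in Aw$, $\nu\in Ay$ and $\lambda,\theta,\varepsilon>0$, and put $h:=\lambda(\mu+\theta w)$. Then*

$$\|w-h-y\|\le\max\Big\{\varepsilon+\|h\|,\ \ (1-\lambda\theta)\|w-y\|+\lambda\|\nu+\theta y\|+2\varepsilon\rho(\|h\|/\varepsilon)\Big\}.$$

**Proof.** Put $x:=w-y$. If $\|x\|\le\varepsilon$, the first bound holds. Otherwise, accretivity and (4) give, respectively,

$$\|x+h\|=\|(1+\lambda\theta)x+\lambda(\mu-\nu)+\lambda(\nu+\theta y)\|\ge(1+\lambda\theta)\|x\|-\lambda\|\nu+\theta y\|,$$

$$\|x+h\|+\|x-h\|\le2\|x\|+2\varepsilon\rho(\|h\|/\varepsilon).$$

Subtract the first inequality from the second. □

Call a subset of $E$ *invariant* if it is nonempty, closed, convex and mapped into itself by every $J_t$. Part (b) below is a form of Baillon's fixed point theorem [18]. Its proof condenses Kirk's minimal-set method [19] and the normal structure argument of Baillon and Turett [18,20].

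**Lemma 3.**

(a) *Let $\{x_k\}$ be bounded, let $a_k\in Ax_k$ with $a_k\to0$, and put $\varphi(z):=\limsup_k\|x_k-z\|$. The minimizers of $\varphi$ over an invariant set form a bounded invariant set.*

(b) *Every bounded invariant set contains a zero of $A$.*

**Proof.** (a) The function $\varphi$ is convex, continuous and coercive, and $E$ is reflexive. So the minimizers form a nonempty bounded closed convex set. By (3), $\varphi(J_tz)\le\varphi(z)$, which gives invariance.

(b) By weak compactness and Zorn's lemma, the given set contains a minimal invariant set $C$. Fix $x\in C$ and choose $t_k\to\infty$ such that $x_k:=J_{t_k}x$ converges weakly to some $v\in C$. Part (a) applies with $a_k=(x-x_k)/t_k$. By minimality, $\varphi$ has a constant value $d$ on $C$.

Fix $\tau\in(0,1)$ with $2\rho(\tau)<\tau$, and let $s>d$. Take $m$ so large that $\|x_m-v\|\le s$, and put $h:=\tau(x_m-v)$. For large $k$ we have $\|x_k-x_m\|\le s$, so (4) gives

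$$\|x_k-x_m+h\|+\|x_k-x_m-h\|\le2s(1+\rho(\tau)).$$

As $k\to\infty$, the first term has upper limit $d$, because $x_m-h\in C$. The vector in the second term tends weakly to $-(1+\tau)(x_m-v)$. Therefore

$$d+(1+\tau)\|x_m-v\|\le2s(1+\rho(\tau)).$$

Taking the upper limit in $m$ and letting $s\downarrow d$, we obtain $\tau d\le2\rho(\tau)d$, so $d=0$. Every point of $C$ is then the limit of $\{x_k\}$. Thus $C=\{v\}$ and $J_1v=v$, that is, $0\in Av$. □

**Lemma 4** (Reich, [9])**.** *Suppose that $A$ has a zero $z^*$ and that $0<\theta_n\to0$. Then $y_n:=J_{1/\theta_n}0$ converges strongly to a zero of $A$.*

**Proof.** We have $-\theta_ny_n\in Ay_n$, and $\|y_n-z^*\|\le\|z^*\|$ by (3). By Lemma 3, some zero $p$ of $A$ minimizes $\varphi(z):=\limsup_n\|y_n-z\|$ over $E$. Suppose that $d:=\varphi(p)>0$. For $\tau\in(0,1)$, apply Lemma 2 with

$$(w,\mu)=(p,0),\quad (y,\nu)=(y_n,-\theta_ny_n),\quad \theta=\theta_n,\quad \lambda=\tau/\theta_n,\quad \varepsilon=d/2.$$

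Then $h=\tau p$, and letting $n\to\infty$ gives

$$\varphi(p-\tau p)\le\max\big\{d/2+\tau\|p\|,\ (1-\tau)d+d\rho(2\tau\|p\|/d)\big\}.$$

For small $\tau$ the right side is less than $d$, contradicting the choice of $p$. Hence $d=0$, which says that $y_n\to p$. □

## 3. Main Results

Let $\lambda_n,\theta_n\in(0,1)$ and $\beta_n\ge0$, as is implicit in [10], and write $\sigma_n:=\lambda_n\theta_n$. The assumptions of [10], with constants $M,\gamma_0>0$, are:

(i) $\theta_n$ decreases to $0$;

(ii) $\sum\sigma_n=\infty$;

(iii) $\beta_n\le\gamma_0\lambda_n^4\theta_n$;

(iv) $(\theta_{n-1}-\theta_n)/\theta_n=o(\sigma_n)$;

(v) $\rho(\lambda_nM)/(\lambda_nM)\le\gamma_0\theta_n^2$.

**Prototypes.** Suppose that $\rho(t)\le ct^q$ with $1<q\le2$, as in $L_p$, $1<p<\infty$, with $q=\min\{p,2\}$. For any prescribed $M$ and $\gamma_0$, the sequences $\lambda_n=(n+N)^{-1/2}$, $\theta_n=(n+N)^{-(q-1)/8}$ and $\beta_n=\gamma_0\lambda_n^4\theta_n$ satisfy (i)–(v) when $N$ is large.

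Lemma 5 and Theorem 2 share the following setting.

1. $E$ is uniformly smooth, $A$ is *m*-accretive, and $0\in Az^*$.
2. The sequences $\{z_n\}$, $\{w_n\}$ and $\{\mu_n\}$ satisfy (2), and (i)–(v) hold.
3. As in [10], $B$ is a closed ball with center $z^*$ and radius $r>0$, where $\|z^*\|\le r/2$ and $\|z_1-z^*\|\le r/2$.

Put

$$L:=\max\Big\{2r,\ \|z_1-z_0\|,\ \sup\{\|\mu\|+\|w\|:w\in B,\ \mu\in Aw\}\Big\}.$$

This number is finite exactly when $A$ is bounded on $B$.

**Lemma 5.** *Suppose that $A$ is bounded on $B$ and that*

$$M\ge2L/r,\qquad M\gamma_0\le1/6. \tag{6}$$

*Then $z_n,w_n\in B$ for all $n\ge1$. In particular, $\{z_n\}$ and $\{\mu_n\}$ are bounded.*

**Proof.** Since $M\ge4$, we have $\gamma_0\le1/24$. By (5), $\rho(t)/t\ge\sqrt5-2>1/24$ for $t\ge1/2$, so (v) forces $\lambda_nM<1/2$. Together with (iii), (v) and (6), this gives

$$\lambda_nL\le\frac r4,\qquad \beta_nL\le\frac{r\sigma_n}{12},\qquad r\rho(2\lambda_nL/r)\le\frac{r\sigma_n}{6}.$$

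We show by induction that $\|z_n-z^*\|\le3r/4$ for $n\ge1$. This holds for $n=1$. If it holds up to $n$, then $\|z_n-z_{n-1}\|\le L$, and so

$$\|w_n-z^*\|\le\frac{3r}4+\frac{r\sigma_n}{12}\le r.$$

Thus $w_n\in B$ and $\|\mu_n+\theta_nw_n\|\le L$. Lemma 2 with $(y,\nu)=(z^*,0)$ and $\varepsilon=r/2$ now gives

$$\|z_{n+1}-z^*\|\le\max\Big\{\frac r2+\frac r4,\ \ (1-\sigma_n)\frac{3r}4+\frac{r\sigma_n}{12}+\frac{r\sigma_n}2+\frac{r\sigma_n}6\Big\}=\frac{3r}4.\qquad\square$$

We can now prove the main theorem.

**Theorem 2.** *In the setting above, $\{z_n\}$ converges strongly to a zero of $A$ in each of the following cases:*

(a) *$\{z_n\}$ and $\{\mu_n\}$ are bounded, the constants $M$ and $\gamma_0$ being arbitrary;*

(b) *$A$ is bounded on $B$ and the constants satisfy (6).*

**Proof.** By Lemma 5, it suffices to treat (a). Let $y_n$ be as in Lemma 4. It is enough to show that $d_n:=\|z_n-y_{n-1}\|\to0$.

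By (i), (v) and (5), $\lambda_n\to0$. Hence $\beta_n=o(\sigma_n)$ by (iii). Also $\rho(M\lambda_n)=o(\sigma_n)$ by (v), and finitely many applications of Lemma 1 give $\rho(c\lambda_n)=o(\sigma_n)$ for every $c>0$. Finally, since $-\theta_{n-1}y_{n-1}\in Ay_{n-1}$, inequality (3) and assumption (iv) give

$$\|y_n-y_{n-1}\|\le\frac{\theta_{n-1}-\theta_n}{\theta_n}\|y_{n-1}\|=o(\sigma_n).$$

It follows that $\|w_n-y_n\|\le d_n+o(\sigma_n)$.

Fix $\varepsilon>0$ and apply Lemma 2 to the $n$-th step of (2), with $(y,\nu)=(y_n,-\theta_ny_n)$. Here $\nu+\theta_ny=0$ and $\|h\|=O(\lambda_n)$, so

$$d_{n+1}\le\max\big\{\varepsilon+o(1),\ (1-\sigma_n)d_n+o(\sigma_n)\big\}.$$

Writing $a_+:=\max\{a,0\}$, we therefore have, for all large $n$,

$$(d_{n+1}-2\varepsilon)_+\le(1-\sigma_n)(d_n-2\varepsilon)_+.$$

By (ii), $\limsup d_n\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $d_n\to0$. □

**Remark 2.** *If $A$ is everywhere defined, condition (a) is also necessary. An accretive operator on a uniformly smooth space is locally bounded at interior points of its domain [21]. If $\{z_n\}$ converges, then so does $\{w_n\}$, and hence $\{\mu_n\}$ is bounded.*

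## 4. Approximating Solutions of Hammerstein Equations

Let $X$ be a real Banach space and let $F,K:X\to X$. Following Chidume and Zegeye [22], define $A[u,v]:=[Fu-v,\ Kv+u]$ on $E:=X\times X$. The zeros of $A$ are the pairs $[u,Fu]$ for which $u$ solves the Hammerstein equation

$$u+KFu=0. \tag{7}$$

The application in [10] then takes the following form.

**Theorem 3.** *Let $F$ and $K$ be continuous and bounded on bounded sets, and suppose that (7) has a solution. Suppose that $E$ carries a uniformly smooth product norm for which $A$ is accretive. If (i)–(v) and (6) hold, then the iterates $z_n=[u_n,v_n]$ of (2) converge strongly to $[u^*,Fu^*]$, where $u^*$ solves (7).*

**Proof.** A continuous accretive map defined on a whole Banach space is *m*-accretive, by Martin's theorem [23]. Since $A$ is bounded on bounded sets, Theorem 2(b) applies. □

For example, $A$ is accretive when $X$ is a Hilbert space and $F$ and $K$ are monotone. Sufficient conditions in $q$-uniformly smooth spaces are given in [22].

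## 5. Examples

This section justifies Remark 1. It plays no part in the proofs above.

Let $E=L^2([0,1];\mathbb C)$, regarded as a real Hilbert space with $\langle f,g\rangle=\operatorname{Re}\int f\bar g$. Then $\rho(t)\le t^2/2$. Let $u$ be the constant function $1$, and let $(Sx)(s):=is\,x(s)$. The operator $S$ is skew, $\|S\|=1$, and the vectors $e_j:=e^{-2\pi jS}u$, $j\ge0$, are orthonormal. Given numbers $c_j\ge0$, define

$$G(x):=Sx+(\|x\|-2)_+^2\,x+\sum_{j\ge1}c_j\big(\langle x,e_j\rangle-1-1/j\big)_+e_j,\qquad Az:=G(z+2u).$$

The sum is locally finite, since $\langle x,e_j\rangle\to0$ for each $x$. Every term of $G$ is continuous and monotone. So $A$ is everywhere defined and *m*-accretive [23], and $A(-2u)=0$.

Take $\beta_n=0$, which (iii) allows, and put $x_n:=z_n+2u$. Then (2) becomes

$$x_{n+1}=(1-\sigma_n)x_n+2\sigma_nu-\lambda_nG(x_n). \tag{8}$$

Pairing $G(x)$ with $x$ shows that $\|G(x)\|\ge\|x\|^3/4$ when $\|x\|\ge4$. Hence $\lambda_n\|x_n\|^2\ge16$ implies $\|x_{n+1}\|\ge3\|x_n\|$. By induction,

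$$\lambda_m\|x_m\|^2\ge16\ \text{ and }\ \lambda_{n+1}\ge\lambda_n/9\ \ (n\ge m)\quad\Longrightarrow\quad\|x_n\|\to\infty. \tag{9}$$

**Example 1.** *(The constants cannot be arbitrary.)*

Let all $c_j=0$, so that $A$ is bounded on bounded sets. The sequences $\lambda_n=(n+1)^{-1/2}$ and $\theta_n=(n+1)^{-1/8}$ satisfy (i)–(v) with $M=\gamma_0=1$. By (9), the iterates are unbounded whenever $\|z_1+2u\|\ge5$.

**Example 2.** *(For an unbounded operator, no constants need work.)*

Let $z_0=z_1=-u$. We choose the $c_j$ so that, for every $M,\gamma_0>0$, some control sequences satisfying (i)–(v) give $\|z_n\|\to\infty$.

For each integer $k\ge1$, consider the controls

$$\lambda_1=\frac1{4k},\quad\theta_1=\frac12,\qquad\lambda_n=(n+N)^{-1/2},\quad\theta_n=(n+N)^{-1/8}\quad(n\ge2),$$

where $N\ge\max\{k^4,2^8\}$ will be fixed below. They satisfy (i)–(iv) and $\lambda_n\le\theta_n^2/k$. Hence they satisfy (v) as soon as $k\ge M/(2\gamma_0)$.

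Let $\{\xi_n\}$ be generated by (8) from $\xi_1=u$, with $S$ in place of $G$. Then $\xi_2=(1+\frac1{8k})u-\frac1{4k}Su$, so

$$\langle\xi_2,u\rangle=1+\frac1{8k},\qquad\|\xi_2\|\le1+\frac3{8k}.$$

For $n\ge2$, put $t_n:=\sum_{2\le l<n}\lambda_l$ and $\delta_n:=\|\xi_n-e^{-t_nS}\xi_2\|$. Since $\|I-\lambda S-e^{-\lambda S}\|\le\lambda^2/2$, we have

$$\delta_{n+1}\le(1+\lambda_n)\delta_n+4\lambda_n(\lambda_n+\theta_n),\qquad\text{whence}\qquad\delta_n\le4(\lambda_2+\theta_2)e^{t_n}.$$

Thus, as $N\to\infty$, both the errors $\delta_n$ and the mesh of $\{t_n\}$ tend to $0$ uniformly on bounded intervals of time. The orbit $e^{-tS}\xi_2$ has constant norm, and at $t=18\pi k$ its inner product with $e_{9k}$ equals $1+\frac1{8k}$. We can therefore fix $N=N(k)$ such that, for some $n$,

$$\langle\xi_n,e_{9k}\rangle>1+\frac1{9k}\qquad\text{and}\qquad\|\xi_l\|<1+\frac1k\quad(1\le l\le n).$$

Let $m\le n$ be the first index such that $\langle\xi_m,e_j\rangle>1+1/j$ for some $j\ge1$, and fix such a $j=j(k)$. The bound on $\|\xi_m\|$ gives $j(k)>k$. None of these choices involves the coefficients of $G$.

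The nonlinear terms of $G$ vanish at $\xi_1,\dots,\xi_{m-1}$. So, whatever the coefficients are, $x_l=\xi_l$ for $l\le m$, and

$$\langle x_{m+1},e_j\rangle=\langle\xi_{m+1},e_j\rangle-\lambda_mc_j\big(\langle\xi_m,e_j\rangle-1-1/j\big).$$

The last bracket is positive. Hence there is a number $C_k>0$, depending only on $k$, such that $c_{j(k)}\ge C_k$ implies $\lambda_{m+1}\|x_{m+1}\|^2\ge16$.

Now set $c_j:=C_1+\dots+C_j$. Since $j(k)>k$, implication (9) shows that $\|z_n\|\to\infty$ for the $k$-th controls, for every $k$. By Lemma 5, this operator is unbounded on every admissible ball $B$.

## 6. Conclusions

Under assumptions (i)–(v), algorithm (2) converges strongly to a zero of an *m*-accretive operator in a uniformly smooth space whenever a zero exists and $\{z_n\}$ and $\{\mu_n\}$ are bounded. This boundedness holds if the operator is bounded on $B$ and the constants satisfy (6). The proof applies one inequality three times: to the resolvents, to the boundedness of the iterates, and to their convergence. The examples show that neither the boundedness of the operator nor a restriction on the constants can simply be omitted from Theorem 2(b).

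## References

1. Polyak, B.T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **1964**, *4*, 1–17.
2. Browder, F.E. Nonlinear mappings of nonexpansive and accretive type in Banach spaces. *Bull. Am. Math. Soc.* **1967**, *73*, 875–882.
3. Kato, T. Nonlinear semigroups and evolution equations. *J. Math. Soc. Jpn.* **1967**, *19*, 508–520.
4. Bruck, R.E. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. *J. Math. Anal. Appl.* **1974**, *48*, 114–126.
5. Reich, S. An iterative procedure for constructing zeros of accretive sets in Banach spaces. *Nonlinear Anal.* **1978**, *2*, 85–92.
6. Chidume, C.E. Strong convergence theorems for bounded accretive operators in uniformly smooth Banach spaces. *Contemp. Math.* **2016**, *659*, 31–41.
7. Chidume, C.E.; Adamu, A.; Minjibir, M.S.; Nnyaba, U.V. On the strong convergence of the proximal point algorithm with an application to Hammerstein equations. *J. Fixed Point Theory Appl.* **2020**, *22*.
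8. Findling, R.; Kohlenbach, U. Rates of convergence and metastability for Chidume's algorithm for the approximation of zeros of accretive operators in Banach spaces. *Numer. Funct. Anal. Optim.* **2024**, *45*, 216–233.
9. Reich, S. Strong convergence theorems for resolvents of accretive operators in Banach spaces. *J. Math. Anal. Appl.* **1980**, *75*, 287–292.
10. Chidume, C.E.; Adamu, A.; Nnakwe, M.O. An inertial algorithm for solving Hammerstein equations. *Symmetry* **2021**, *13*, 376.
11. Xu, Z.B.; Roach, G.F. Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. *J. Math. Anal. Appl.* **1991**, *157*, 189–210.
12. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
13. Morales, C.H. Strong convergence theorems for pseudo-contractive mappings in Banach space. *Houston J. Math.* **1990**, *16*, 549–557.
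14. Kohlenbach, U.; Sipoş, A. The finitary content of sunny nonexpansive retractions. arXiv:1812.04940.
15. Sipoş, A. On quantitative metastability for accretive operators. arXiv:2210.11131.
16. Lindenstrauss, J.; Tzafriri, L. *Classical Banach Spaces II*; Springer: Berlin, Germany, 1979.
17. Lindenstrauss, J. On the modulus of smoothness and divergent series in Banach spaces. *Mich. Math. J.* **1963**, *10*, 241–252.
18. Baillon, J.-B. Quelques aspects de la théorie des points fixes dans les espaces de Banach I. In *Séminaire d'Analyse Fonctionnelle 1978–1979*; École Polytechnique: Palaiseau, France, 1979.
19. Kirk, W.A. A fixed point theorem for mappings which do not increase distances. *Am. Math. Mon.* **1965**, *72*, 1004–1006.
20. Turett, B. A dual view of a theorem of Baillon. In *Nonlinear Analysis and Applications*; Dekker: New York, NY, USA, 1982; pp. 279–286.
21. Fitzpatrick, P.M.; Hess, P.; Kato, T. Local boundedness of monotone-type operators. *Proc. Jpn. Acad.* **1972**, *48*, 275–277.
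22. Chidume, C.E.; Zegeye, H. Iterative approximation of solutions of nonlinear equations of Hammerstein type. *Abstr. Appl. Anal.* **2003**, *2003*, 353–365.
23. Martin, R.H. A global existence theorem for autonomous differential equations in a Banach space. *Proc. Am. Math. Soc.* **1970**, *26*, 307–314.
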